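\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{On Optimal Quasi 2-Codes for Graphs with One Edge:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider channels with memory in which exactly one pair of input blocks can be told apart. For every such channel, Cao, Chen and Bai constructed a zero-error code from two strings and proved that it has the highest rate among quasi 2-codes. We give a short, self-contained proof of this theorem, for every finite alphabet and every memory length, based on periods and overlaps of strings. We also bound the zero-error capacity from above in terms of the overlaps of the two blocks. The bound recovers their second theorem, that the code achieves the capacity when one block is constant, and extends it to all pairs whose overlaps are no longer than their longest common prefix or suffix.
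\end{abstract}

\begin{IEEEkeywords}
zero-error capacity, channel with memory, graph with one edge, quasi 2-code, period of a string
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A memoryless channel with a finite input alphabet $\Sigma$ defines a graph on $\Sigma$, in which two inputs are joined when they never produce the same output. Two input strings can be told apart with certainty if they carry adjacent symbols in some coordinate. The zero-error capacity is the exponential growth rate of the largest number of strings of length $n$ that can be told apart pairwise.

Shannon \cite{Shannon} defined this quantity in 1956, and Lov\'asz \cite{Lovasz} computed it for the pentagon in 1979. In 1998, Ahlswede, Cai and Zhang \cite{ACZ} carried the problem over to channels with memory. With $m$ memories, the vertices of the graph are blocks of $m+1$ symbols. The binary channels with one memory were settled by their work, by Cohen, Fachini and K\"orner \cite{CFK} in 2016, and by Cao \emph{et al.} \cite{CCGY} in 2018. In 2026, Wu \emph{et al.} \cite{WCLB} found the capacity of all star graphs.

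Cao, Chen and Bai \cite{CCB} treated the graphs with a single edge $uv$, for arbitrary $\Sigma$ and $m$.\footnote{Our numbering and comparisons refer to the arXiv version of \cite{CCB}. We have not seen the later journal version.} Up to reversing all strings, their code consists of the concatenations of a certain prefix of $u$ and a certain prefix of $v$. Their main theorem \cite[Theorem~1]{CCB} says that this is an optimal quasi 2-code: no other pair of generating strings gives a higher rate, even if a fixed prefix and suffix may be added to the codewords. They also showed that it achieves the capacity when $u$ is constant \cite[Theorem~2]{CCB}.

This paper gives a simpler proof of the main theorem. The construction is verified by an induction on prefixes, and optimality follows from two short lemmas. Lemma~\ref{lem:pair} matches the two generators of any quasi 2-code with $u$ and $v$, so that their lengths are periods of $u$ and $v$, respectively. Lemma~\ref{lem:shift} bounds these periods from below.

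The construction belongs to \cite{CCB}, and so do the ideas for which codewords to compare. In particular, the four comparisons in Lemma~\ref{lem:pair} and the alternative between their left and right ends appear in the last step of that proof. There they exclude one remaining configuration, after each generator has been analyzed separately and the possible lengths have been sorted into cases. We observe that they give the matching outright, so those reductions can be dropped. Comparing a codeword with a shifted copy comes from \cite[Lemma~3]{CCB}, whose proof distinguishes cases by the locations of the disagreements. We instead read both copies inside one string, and never need to locate the distinguishing block. The relation between periods and overlaps that we use is classical; see, e.g., \cite{GO}.

Overlaps also give an upper bound for every graph with one edge (Theorem~\ref{thm:upper}), which contains \cite[Theorem~2]{CCB} as a special case. Finally, we rederive the known capacities for binary channels with two memories and one edge \cite{CC,CCB}, listed in Table~\ref{tab}. We do not determine the capacity in Case~11, which was left open in \cite{CCB}.

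\begin{table}[ht]
\renewcommand\arraystretch{1.15}
\caption{Binary channels with two memories and one edge, numbered as in \cite{CCB}. The function $\rho$ is defined in Section~\ref{sec:model}, and $a,b,c,d$ in Section~\ref{sec:main}.}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Case & $(u,v)$ & $(a,b)$ & $(c,d)$ & Capacity\\
\hline
1 & $(000,001)$ & $(1,3)$ & $(1,3)$ & $\rho(1,3)\approx0.551$\\
2 & $(000,010)$ & $(2,2)$ & $(2,2)$ & $1/2$\\
3 & $(000,011)$ & $(2,3)$ & $(2,3)$ & $\rho(2,3)\approx0.406$\\
4 & $(010,011)$ & $(2,3)$ & $(2,3)$ & $\rho(2,3)$\\
5 & $(010,001)$ & $(2,3)$ & $(2,1)$ & $\rho(2,3)$\\
6 & $(000,111)$ & $(3,3)$ & $(3,3)$ & $1/3$\\
7 & $(010,101)$ & $(3,3)$ & $(1,1)$ & $1/3$\\
8 & $(100,011)$ & $(3,3)$ & $(2,2)$ & $1/3$\\
9 & $(000,101)$ & $(3,3)$ & $(3,3)$ & $1/3$\\
10 & $(001,011)$ & $(3,3)$ & $(1,3)$ & $1/3$\\
11 & $(001,100)$ & $(3,3)$ & $(2,1)$ & at most $\rho(2,3)$\\
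\hline
\end{tabular}
\end{table}

\section{Zero-Error Codes for Channels with Memories}\label{sec:model}
Fix a finite alphabet $\Sigma$, an integer $m\ge1$, and distinct strings $u,v\in\Sigma^k$, where $k\triangleq m+1$. Let $G=G(u,v)$ be the graph on $\Sigma^k$ whose only edge is $uv$. We write $|w|$ for the length of a string $w=w_0w_1\cdots$, and $w^r$ for the concatenation of $r$ copies of $w$. A \emph{window} is an interval of $k$ consecutive coordinates. The \emph{position} of a window, or of an occurrence of a string, is its first coordinate. Logarithms have base 2.

\begin{defn}
A window \emph{distinguishes} two strings $w,w'$ of equal length if one of them reads $u$ in this window and the other reads $v$. We write $w\sim w'$ if there is such a window. A \emph{code} of length $n$ is a subset of $\Sigma^n$ in which $w\sim w'$ for all distinct members $w,w'$. With $M(n)$ the largest size of such a code, the \emph{zero-error capacity} is
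\[
C(G)\triangleq\lim_{n\to\infty}\frac1n\log M(n).
\]
\end{defn}
Concatenating codes gives $M(n+n')\ge M(n)M(n')$, so the limit exists by Fekete's lemma.

\begin{defn}\label{def:quasi}
Let $x,y$ be distinct nonempty strings. Let $\{x,y\}^*$ be the set of all concatenations of copies of $x$ and $y$, including the empty one, and put $\mathcal B_n\triangleq\{x,y\}^*\cap\Sigma^n$. We say that $x,y$ generate a \emph{quasi 2-code} if
\begin{itemize}
\item each member of $\{x,y\}^*$ has only one decomposition into copies of $x$ and $y$, and
\item there are strings $f,g$ such that $\{fwg:w\in\mathcal B_n\}$ is a code for every $n$.
\end{itemize}
Its \emph{rate} is $\limsup_n\frac1n\log|\mathcal B_n|$.\footnote{We take the upper limit because $\mathcal B_n$ is empty unless $\gcd(|x|,|y|)$ divides $n$.} It is an \emph{asymptotically optimal quasi 2-code} if no quasi 2-code for $G$ has a higher rate.
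\end{defn}

For positive integers $i,j$, let $\rho(i,j)\triangleq-\log\xi$, where $\xi\in(0,1)$ is the unique positive root of
\[
\xi^i+\xi^j=1.
\]
The function $\rho$ is symmetric and decreases in each argument. The quasi 2-code generated by $x,y$ has rate $\rho(|x|,|y|)$. This standard fact follows by computing the radius of convergence of
\[
\sum_{n\ge0}|\mathcal B_n|\,\xi^n=\sum_{r\ge0}\bigl(\xi^{|x|}+\xi^{|y|}\bigr)^r.
\]
The rate is at most $C(G)$, since $|\mathcal B_n|\le M(n+|f|+|g|)$.

\section{Codes and Capacity of the Graphs with One Edge}\label{sec:main}
We first prove the main theorem of \cite{CCB}. We then give a condition under which its code is optimal among all codes.

\subsection{The optimal quasi 2-code}
\begin{defn}
An integer $t\ge1$ is a \emph{period} of a string $w$ if $w_i=w_{i+t}$ whenever both coordinates exist.
\end{defn}
Every $t\ge|w|$ is a period. A number $t\le|w|$ is a period exactly when the prefix and the suffix of $w$ of length $|w|-t$ coincide. We use the following notation.
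\begin{itemize}
\item $P$ is the longest common prefix of $u$ and $v$, and $p\triangleq|P|$. The length of their longest common suffix is $s$.
\item $a$ and $b$ are the least periods of $u$ and of $v$, respectively, that are at least $k-p$. Thus $1\le a,b\le k$.
\item $U$ is the prefix of $u$ of length $a$, and $V$ is the prefix of $v$ of length $b$.
\end{itemize}
A ``prefix-unit'' in \cite{CCB} is a prefix whose length is a period, so $U$ and $V$ are the strings called $u_v$ and $v_u$ there. Reversing all strings exchanges $p$ and $s$ and preserves all rates. Hence the assumption $p\ge s$ below, which is also made in \cite{CCB}, loses no generality.

\begin{theorem}[Cao, Chen and Bai]\label{thm:main}
Suppose that $p\ge s$.
\begin{enumerate}
\item The strings $U,V$ generate a quasi 2-code for $G(u,v)$.
\item If $x,y$ generate a quasi 2-code for $G(u,v)$, then $|x|\ge a$ and $|y|\ge b$, after exchanging $x$ and $y$ if necessary.
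\end{enumerate}
Consequently, $U,V$ generate an asymptotically optimal quasi 2-code, and $C(G(u,v))\ge\rho(a,b)$.
\end{theorem}

We prepare for the proof with two lemmas. Neither assumes $p\ge s$.

\begin{lemma}\label{lem:pair}
Let $X,Y$ be strings with $|X|=|Y|\ge k$ such that $LXR\sim LYR$ for all $L,R\in\{X,Y\}$. Then one of $u,v$ occurs in $XX$ and the other occurs in $YY$.
\end{lemma}
\begin{IEEEproof}
No window meets both $L$ and $R$, so for each choice of $L,R$ we have $LX\sim LY$ or $XR\sim YR$. If the first relation fails for some $L$, then the second holds for both $R$. Reversing all strings (including $u$ and $v$) if necessary, we may therefore assume that $LX\sim LY$ for both $L$.

If $X\sim Y$, we are done. Otherwise, a window that distinguishes $LX$ from $LY$ starts in $L$. The first disagreement in this window is then the one between $X_i$ and $Y_i$, where $i$ is the first coordinate in which $X$ and $Y$ differ. But $u$ and $v$ first differ in coordinate $p$. So the window for $L=X$ shows that $XX$ contains some $w\in\{u,v\}$ with $w_p=X_i$, and the window for $L=Y$ shows that $YY$ contains some $w'\in\{u,v\}$ with $w'_p=Y_i$. Since $X_i\ne Y_i$, we have $w\ne w'$.
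\end{IEEEproof}

\begin{lemma}\label{lem:shift}
Let $x,z$ be strings with $xz\sim zx$. If $t=|x|$ is a period of $u$ or of $v$, then $t\ge k-\max\{p,s\}$.
\end{lemma}
\begin{IEEEproof}
We may assume that $t<k$ and that $t$ is a period of $u$. The string $xzx$ contains $xz$ at position $0$ and $zx$ at position $t$. Hence it contains $u$ and $v$ at positions that differ by $t$. These two occurrences overlap in a string of length $k-t$, which is a prefix of one and a suffix of the other. By periodicity, this string is both a prefix and a suffix of $u$. It is therefore a common prefix or a common suffix of $u$ and $v$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
1) Since $a$ is a period of $u$, the string $u$ consists of $U$ followed by the first $k-a\le p$ symbols of $u$. So $UP$ begins with $u$, and likewise $VP$ begins with $v$. In particular, both begin with $P$. By induction on the number of factors, $wP$ begins with $P$ for every $w\in\{U,V\}^*$. Hence
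\[
UwP\text{ begins with }u,\qquad VwP\text{ begins with }v,
\]
which also shows that $U\ne V$. Two different sequences of factors with the same total length can be written as $hUw$ and $hVw'$ with $h,w,w'\in\{U,V\}^*$. After $P$ is appended, they are distinguished at position $|h|$. This gives both conditions of Definition~\ref{def:quasi}, with $f$ empty and $g=P$.

2) Let $f,g$ be as in Definition~\ref{def:quasi}. Put $X\triangleq x^{k|y|}$ and $Y\triangleq y^{k|x|}$, so that $|X|=|Y|\ge k$. For distinct $w,w'\in\{x,y\}^*$ of equal length,
\begin{equation}\label{eq:context}
LwR\sim Lw'R\qquad\text{for all }L,R\in\{X,Y\}.
\end{equation}
Indeed, a window that distinguishes $fLwRg$ from $fLw'Rg$ meets $w$, so it misses $f$ and $g$. By unique decomposition, \eqref{eq:context} applies to the pair $X,Y$ and to the pair $xy,yx$.

With the first pair, Lemma~\ref{lem:pair} shows that, after exchanging $x$ and $y$ if necessary, $u$ occurs in a power of $x$ and $v$ occurs in a power of $y$. So $|x|$ is a period of $u$ and $|y|$ is a period of $v$. With the second pair, since $xX=Xx$, we get
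\[
x(XyX)=X(xy)X\sim X(yx)X=(XyX)x,
\]
and likewise $y(YxY)\sim(YxY)y$. As $p\ge s$, Lemma~\ref{lem:shift} gives $|x|,|y|\ge k-p$. Thus $|x|\ge a$ and $|y|\ge b$ by the definition of $a$ and $b$.

The last assertion follows, since $\rho(|x|,|y|)\le\rho(a,b)\le C(G)$.
\end{IEEEproof}

\subsection{When the quasi 2-code achieves the capacity}
Let $c$ be the least $t\ge1$ such that some string contains $u$ at position $0$ and $v$ at position $t$. Define $d$ in the same way with $u$ and $v$ exchanged. Concatenating $u$ and $v$ shows that $c,d\le k$.

\begin{theorem}\label{thm:upper}
For all distinct $u,v\in\Sigma^k$, we have $C(G(u,v))\le\rho(c,d)$.
\end{theorem}

As in \cite{CCB}, we split a code in two and delete initial symbols. There the codewords are first modified to bring them into a normal form. We avoid that step by splitting all of $\Sigma^n$.

\begin{lemma}\label{lem:split}
Let $t_1,t_2\ge1$ be integers. Suppose that, for all large $n$, the set $\Sigma^n$ is the union of two classes such that no two strings in class $j$ are distinguished at a position less than $t_j$, $j=1,2$. Then $C(G)\le\rho(t_1,t_2)$.
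\end{lemma}
\begin{IEEEproof}
The codewords in class $j$ remain pairwise distinguished when their first $t_j$ symbols are deleted. Hence $M(n)\le M(n-t_1)+M(n-t_2)$ for large $n$. By induction, $M(n)=O(\xi^{-n})$, where $\xi$ is the positive root of $\xi^{t_1}+\xi^{t_2}=1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Let the first class consist of the strings with no occurrence of $v$ at a position less than $c$. A string outside this class contains $v$ at some position $j<c$. Suppose that it contains $u$ at position $i$. Then $i\ne j$, and $i<j$ is impossible because it would give $0<j-i<c$. So $i>j$, and hence $i\ge j+d\ge d$. Thus the remaining strings have no occurrence of $u$ at a position less than $d$, and Lemma~\ref{lem:split} applies with $(t_1,t_2)=(c,d)$.
\end{IEEEproof}

\begin{corollary}\label{cor:capacity}
Suppose that $p\ge s$, and that no string longer than $p$ is a suffix of one of $u,v$ and a prefix of the other. Then $C(G(u,v))=\rho(a,b)$. In particular, this equality holds if $p\ge s$ and $u$ is constant, and it holds if $u$ and $v$ differ only in their last symbols.
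\end{corollary}
\begin{IEEEproof}
The suffix of $u$ of length $k-c$ is a prefix of $v$. By assumption $k-c\le p$, so it is also a prefix of $u$. Thus $c$ is a period of $u$ with $c\ge k-p$, and so $c\ge a$. Likewise $d\ge b$. Theorems~\ref{thm:main} and \ref{thm:upper} now give
\[
\rho(a,b)\le C(G)\le\rho(c,d)\le\rho(a,b).
\]
If $u$ is constant, then a suffix of one of $u,v$ that is a prefix of the other is a common prefix or a common suffix, so its length is at most $\max\{p,s\}=p$. If only the last symbols differ, then $p=k-1$ and $s=0$, and the assumption holds because $u\ne v$.
\end{IEEEproof}

The case of constant $u$ is \cite[Theorem~2]{CCB}.

\begin{example}
Take $u=001001$ and $v=001000$, the pair used in \cite{CCB} to illustrate the construction. Here $p=5$, $U=001$ and $V=0010$. Neither $u$ nor $v$ is constant, but Corollary~\ref{cor:capacity} gives $C(G)=\rho(3,4)\approx0.288$.
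\end{example}

\section{The Binary Channels with Two Memories}\label{sec:binary}
Let $\Sigma=\{0,1\}$ and $k=3$. Up to reversal and exchange of the two symbols, the graphs with one edge are the eleven in Table~\ref{tab}, each of which has $p\ge s$. The following results of \cite{CCB} can now be obtained without modifying any codeword.

\begin{theorem}\label{thm:binary}
In Cases 1 to 10 of Table~\ref{tab}, $C(G)=\rho(a,b)$. In Case 11, $C(G)\le\rho(2,3)$.
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:main} gives the lower bounds. In Cases 1 to 4, 6 and 9 we have $(c,d)=(a,b)$, and Theorem~\ref{thm:upper} applies. In the other cases we apply Lemma~\ref{lem:split}, dividing the strings $w\in\Sigma^n$ as follows.

\emph{Case 5.} Divide by the value of $w_2$. Since $u$ and $v$ differ in coordinates 1 and 2, no two strings in one class are distinguished at position 0 or 1. If $w_2=1$, then neither $u$ nor $v$ occurs at position 2. This gives $\rho(2,3)$.

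\emph{Cases 7 and 8.} Divide by the value of $w_2$. Since $u$ and $v$ differ in every coordinate, no two strings in one class are distinguished at position 0, 1 or 2. This gives $\rho(3,3)$.

\emph{Case 10.} If $w_1w_2w_3\in\{000,010,011,100\}$, then $v$ does not occur at position 0 or 2, and $u$ does not occur at position 1. For all other $w$, the same holds with $u$ and $v$ exchanged. This gives $\rho(3,3)$.

\emph{Case 11.} If $w_1w_2\ne00$, then $v$ does not occur at position 0, and $u$ does not occur at position 1. If $w_1w_2=00$, then $u$ does not occur at position 0, and $v$ does not occur at position 1 or 2. This gives $\rho(2,3)$.
\end{IEEEproof}

\begin{remark}
For Case 11, a code of rate $\frac{\log14}{11}>\frac13=\rho(a,b)$ is given in \cite[Theorem~13]{CCB}. So the overlap assumption cannot simply be removed from Corollary~\ref{cor:capacity}.
\end{remark}

\section{Conclusion}
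We have given a short proof that the code of Cao, Chen and Bai is an optimal quasi 2-code for every graph with one edge. The lengths of the two generators of any quasi 2-code must be a period of $u$ and a period of $v$, each at least $k-\max\{p,s\}$, and the least such periods are attained. When no overlap of $u$ and $v$ is longer than $\max\{p,s\}$, the same code achieves the zero-error capacity.

For pairs with longer overlaps, the bounds of Theorems~\ref{thm:main} and \ref{thm:upper} need not agree. It would be interesting to characterize the pairs for which two generators suffice, and to find the capacity of $G(001,100)$.

\begin{thebibliography}{9}
\bibitem{Shannon}
C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp.~8--19, 1956.

\bibitem{Lovasz}
L.~Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~1, pp.~1--7, 1979.

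\bibitem{ACZ}
R.~Ahlswede, N.~Cai, and Z.~Zhang, ``Zero-error capacity for models with memory and the enlightened dictator channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~3, pp.~1250--1252, 1998.

\bibitem{CFK}
G.~Cohen, E.~Fachini, and J.~K\"orner, ``Zero-error capacity of binary channels with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~1, pp.~3--7, 2016.

\bibitem{CCGY}
Q.~Cao, N.~Cai, W.~Guo, and R.~W. Yeung, ``On zero-error capacity of binary channels with one memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~10, pp.~6771--6778, 2018.

\bibitem{WCLB}
Z.~Wu, Q.~Cao, L.~Liu, and B.~Bai, ``On the capacity of DNA labeling in the single-label setting,'' arXiv:2609.36715, 2026.

\bibitem{CCB}
Q.~Cao, Q.~Chen, and B.~Bai, ``On zero-error capacity of graphs with one edge,'' arXiv:2406.17223, June 2024.

\bibitem{GO}
L.~J. Guibas and A.~M. Odlyzko, ``String overlaps, pattern matching, and nontransitive games,'' \emph{J. Combin. Theory Ser. A}, vol.~30, no.~2, pp.~183--208, 1981.

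\bibitem{CC}
Q.~Cao and Q.~Chen, ``On zero-error capacity of `one-edge' binary channels with two memories,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2022.
\end{thebibliography}

\end{document}
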